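\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,total={165mm,247mm},left=25mm,top=20mm]{geometry}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Sample complexity of structure recovery for discrete Markov random fields when intersection replaces positivity}
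\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The graph of a discrete Markov random field can be estimated consistently when the positivity condition is replaced by an intersection property. We determine, graph by graph, what this replacement costs in sample size. Under positivity, graphs of bounded clique number can be recovered from polynomially many observations. Under the intersection axiom, we prove that the number of observations needed to decide whether two nodes are adjacent is exponential in a different quantity: the least treewidth of the torso of a set separating them. The exponent is determined up to a polylogarithmic factor. Under the weaker Markov intersection property of Leonardi and Carvalho, the exponent is a matching number, up to a constant factor. The upper bounds are attained by one penalized estimator that does not know the graph. The lower bounds hold on every graph, for all alphabets larger than an absolute constant. In particular, complete bipartite graphs need exponentially many observations under the intersection axiom, and trees do under the Markov intersection property.
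\end{abstract}

\section{Introduction}

A Markov random field describes the conditional dependencies among a family of random variables by a graph, and estimating this graph from a sample is a central problem in the theory of graphical models \cite{lauritzen}. For finite alphabets, the available methods include penalized pseudo-likelihood \cite{csiszar}, exhaustive search over neighborhoods \cite{bms}, and efficient algorithms for interactions of bounded order \cite{bresler,hkm,km}. Lower bounds for Ising models are given in \cite{sw}.

Most of this theory assumes that every configuration has positive probability. Positivity has two uses. It implies the intersection axiom of conditional independence, which makes the graph well defined. It also implies, by the Hammersley--Clifford theorem, that the distribution factorizes over cliques, so that it has few parameters when the cliques are small. Leonardi and Carvalho \cite{lc} showed that only the first use matters for consistency. They assume that Markov neighborhoods are closed under intersection, and prove that penalized pseudo-likelihood recovers the graph. One of their motivations is the analysis of high-dimensional data with impossible configurations. Their result is asymptotic and their penalty is exponential in the size of the neighborhood, so it remains to know on which graphs an intersection property can replace positivity at a polynomial sample size.

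Several sufficient conditions for learning from small samples are known, under various nondegeneracy assumptions: bounded degree \cite{bms}, separating sets of bounded size \cite{wsn}, and bounded treewidth \cite{nb}. For poly-forests, the optimal rate is that of a conditional independence test \cite{gwa}. In the other direction, testing conditional independence given an unrestricted vector needs a sample exponential in its length \cite{cdks}, but this says little about a prescribed sparse graph. Exponential lower bounds for models with hard constraints are proved in \cite{bcsv}. They concern distributions that are exponentially close in total variation, so the edges in question have an exponentially weak effect.

We answer the question for edges of at least inverse polynomial strength. To each pair of nodes in a graph we attach a \emph{separator width} $\tau$ and a \emph{matching number} $\nu$. Let $k$ be the size of the alphabet, assumed larger than an absolute constant. Up to polynomial factors, the number of observations needed to decide whether the pair is an edge is
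\[
k^{\widetilde\Theta(\tau)}\ \text{ under the intersection axiom},\qquad
k^{\Theta(\nu)}\ \text{ under the hypothesis of \cite{lc}},
\]
where $\widetilde\Theta$ hides a power of $\log\tau$. The separator width is bounded under each of the three sufficient conditions above, and it can equal one when all three fail. In that case we have no small model for the conditional law of either node given the rest. Our estimator decides adjacency without estimating these laws, by repeatedly recalibrating a predictor. The idea of improving a predictor until no simple correction helps comes from multicalibration and outcome indistinguishability \cite{hkrr,dkrry}.

The lower bounds use Markov distributions that do not factorize. Such distributions go back to Moussouris \cite{moussouris}; see also \cite{gms,cm}. The closest construction is that of Kahle, Rauh and Sullivant \cite{krs}, who use Latin squares, over alphabets growing with the graph, to obtain supports on which the Markov equations are vacuous. We build exponentially large supports of this kind over a fixed alphabet. To do so we embed an expander code \cite{ss} by multicommodity flows, following the approach to treewidth of Marx \cite{marx}.

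Section~\ref{sec:def} defines the models and the graph parameters and gives examples. Section~\ref{sec:est} introduces the estimator and states the upper bounds, and Section~\ref{sec:low} states the lower bounds. All proofs are in the Appendix.

\section{Discrete Markov random fields and their graphs}\label{sec:def}

Let $V$ be a set of $p\ge3$ nodes, $A$ an alphabet of size $k\ge2$, and $\P$ the law of a random vector $X\in A^V$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A set $W\subset V\setminus\{v\}$ is a \emph{Markov neighborhood} of $v$ if $X_v\Perp X_{V\setminus(W\cup\{v\})}\mid X_W$. We consider three hypotheses.

\medskip
\noindent{\bf (P) Positivity condition:} Every element of $A^V$ has positive probability.

\medskip
\noindent{\bf (I) Intersection axiom:} For disjoint sets $W,W_1,W_2,S$, the relations $X_W\Perp X_{W_1}\mid X_{W_2\cup S}$ and $X_W\Perp X_{W_2}\mid X_{W_1\cup S}$ imply $X_W\Perp X_{W_1\cup W_2}\mid X_S$.

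\medskip
\noindent{\bf (M) Markov intersection property \cite{lc}:} The Markov neighborhoods of each node are closed under intersection.

\medskip
We have (P) $\Rightarrow$ (I) $\Rightarrow$ (M). Under (M), each node $v$ has a smallest Markov neighborhood $\nei(v)$. These sets are the neighborhoods of an undirected graph $G_\P=(V,E)$, in which $uv\in E$ exactly when $X_u$ and $X_v$ are dependent given all other variables. Under (I) the law is also \emph{globally Markov}: $X_{W_1}\Perp X_{W_2}\mid X_S$ whenever $S$ separates $W_1$ from $W_2$ in $G_\P$. Under (P) it is a product of positive functions of the cliques of $G_\P$. See \cite[Chapter~3]{lauritzen} for these facts.

A law is \emph{faithful} to a graph $G$ if its conditional independence relations are exactly the separations of $G$. It then satisfies (I), and $G_\P=G$.

The \emph{gap} of $\P$ is the least conditional mutual information across an edge,
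\[
\alpha(\P)=\min_{uv\in E} I\bigl(X_u;X_v\mid X_{V\setminus\{u,v\}}\bigr).
\]
Since conditioning reduces entropy, this is the minimum over $v$ of the Kullback--Leibler constant $\alpha_n(v)$ of \cite{lc}.

Now fix a graph $G$ and distinct nodes $u,v$. Let $H$ be the graph obtained by deleting $u$ and $v$, and let $N_u$ and $N_v$ be their sets of neighbors among the nodes of $H$. For a set $\Lambda$ of nodes of $H$, let $\partial\Lambda$ be the set of nodes of $H$ outside $\Lambda$ that have a neighbor in $\Lambda$.

A set $S\subset V(H)$ is a \emph{separator} if no component of $H-S$ meets both $N_u$ and $N_v$. Recall that a tree decomposition of a graph is a tree of sets of nodes, called bags, such that each edge lies in a bag and the bags containing any given node form a nonempty subtree. We say that $S$ has \emph{width at most $t$} if $H[S]$ has a tree decomposition with bags of size at most $t$, such that $\partial\Lambda$ lies in a bag for every component $\Lambda$ of $H-S$. Equivalently, the \emph{torso} of $S$, obtained from $H[S]$ by making each such $\partial\Lambda$ a clique, has treewidth less than $t$. Torsos of small treewidth are a familiar tool in algorithms for separation problems \cite{mor}.

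\begin{definition}
The \emph{separator width} $\tau(u,v)$ is the least width of a separator. The \emph{matching number} $\nu(u,v)$ is the minimum over $w\in\{u,v\}$ of the largest size of a matching of $H$ all of whose edges meet $N_w$. The \emph{clique number} $\omega(u,v)$ is the minimum over $w\in\{u,v\}$ of the largest size of a clique in $N_w$.
\end{definition}

None of these depends on whether $uv$ is an edge. We write $\tau(G)$ and $\nu(G)$ for the maxima over all pairs. The width $\tau(u,v)$ is at most the size of any separator, hence at most $\min(|N_u|,|N_v|)$. Taking $S=V(H)$ shows that it is also at most the treewidth of $G$ plus one.

\begin{example}\label{ex:tree}
Attach $m$ paths of length two to each end of an edge $uv$. This tree has $p=4m+2$ nodes, and $\omega(u,v)=1$, $\tau(u,v)=0$, $\nu(u,v)=m$. Every forest has $\tau(G)\le1$.
\end{example}

\begin{example}\label{ex:bip}
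For an edge $uv$ of the complete bipartite graph $K_{m+1,m+1}$ we have $\omega(u,v)=1$ and $\tau(u,v)=\nu(u,v)=m$.
\end{example}

\begin{example}\label{ex:hubs}
Take two disjoint cubic expanders on $m$ nodes each. Join $u$ to all nodes of the first and $v$ to all nodes of the second, and add $m$ common neighbors of $u$ and $v$, each of degree two. The treewidth is of order $m$, and every separator has at least $m$ nodes. However, the common neighbors form a separator whose torso has no edges, so $\tau(u,v)=1$. Every other pair contains a node of degree at most four, so $\tau(G)\le4$.
\end{example}

\section{Estimation and model selection}\label{sec:est}

We observe $n$ independent copies of $X$. The estimator takes as input a lower bound $\alpha\in(0,1]$ for the gap and an integer $D\ge1$, which limits the size of the tables it uses. Put
\[
\gamma=\frac{\alpha^{12}}{64k^{36}},\qquad \lambda=\frac{\gamma}{10},\qquad \eps=\frac{\gamma}{100},\qquad M=\lceil4\eps^{-4}\rceil,\qquad J=\lfloor1/\lambda\rfloor+1 .
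\]

A \emph{comparison} consists of an ordered pair $(u,v)$ of distinct nodes and letters $x_0\ne x_1$, $x_0'\ne x_1'$. Given a comparison, let
\[
\Omega=\bigl\{X_u\in\{x_0,x_1\},\ X_v\in\{x_0',x_1'\}\bigr\}.
\]
On $\Omega$ define bits $U,T$ by $X_u=x_U$ and $X_v=x'_T$. Let $Y=X_{V\setminus\{u,v\}}$, with values in $\cY=A^{V\setminus\{u,v\}}$. A \emph{predictor} is a function $f:\{0,1\}\times\cY\to[0,1]$. It is \emph{blind} if it does not depend on its first argument. Its risk is
\[
L(f)=\E\bigl[\one_\Omega\,(T-f(U,Y))^2\bigr],
\]
and $\widehat L(f)$ is the corresponding sample average.

The initial predictors come from kernels on $\{0,1\}^2$ of the form
\begin{equation}\label{kernel}
R(a,b\mid y)\;\propto\;\prod_{K\in\cK}\theta_K(a,b,y_K),\qquad \sum_{K\in\cK}k^{|K|}\le D,
\end{equation}
where $\cK$ is a family of subsets of $V\setminus\{u,v\}$ and the $\theta_K$ are positive. Each kernel gives three predictors, $R(T=1\mid U=a,y)$, $R(T=1\mid y)$ and $R(U=1\mid y)$. The last two are blind.

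\begin{lemma}\label{lem:net}
There is a set $\Pi$ of predictors, with $\log|\Pi|\le CDp\log(k/\eps)$, that has the following property. For every kernel \eqref{kernel}, $\Pi$ contains the three predictors of a kernel with the same $\cK$, and each is uniformly within $\eps/2$ of the corresponding predictor of the given kernel.
\end{lemma}

A map $\Phi:\{0,1\}\times\cY\to\cY$ is \emph{local} if each coordinate of $\Phi(a,y)$ depends only on $a$ and on $y_K$, for some $K$ with $k^{|K|}\le D$. From a predictor $f$ we form new predictors in two ways.

\emph{Averaging.} For a blind $\pi\in\Pi$, put $f'(y)=\pi(y)f(1,y)+(1-\pi(y))f(0,y)$.

\emph{Recalibration.} For $\pi\in\Pi$ and local maps $\Phi_1,\dots,\Phi_M,\Psi_1,\dots,\Psi_M$, put
\begin{equation}\label{recal}
\begin{gathered}
\tilde f(a,y)=\frac1M\sum_{i=1}^M f(a,\Phi_i(a,y)),\qquad
\zeta(y)=\bigl(\lfloor\tilde f(0,y)/\eps\rfloor,\lfloor\tilde f(1,y)/\eps\rfloor\bigr),\\
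\ell_b(y)=\frac1M\sum_{i=1}^M\one\{\zeta(\Psi_i(b,y))=\zeta(y)\},\qquad
f'=\frac{\pi\ell_1}{\pi\ell_1+(1-\pi)\ell_0},
\end{gathered}
\end{equation}
with $0/0=0$.

In the analysis, the $\Phi_i$ resample the variables on the side of $u$ of a separator, and $\zeta$ records what $f$ extracts from the side of $v$. The $\Psi_i$ estimate the likelihood of this record, and $f'$ is given by Bayes' rule. The estimator does not know the separator, and tries all local maps.

Let $\cF_0=\Pi$. Let $\cF_{j+1}$ consist of $\cF_j$ and all predictors obtained from a member of $\cF_j$ by one operation.

\begin{definition}
For each comparison let
\begin{equation}\label{stat}
\Delta=\min_{\substack{0\le j\le J\\ g\in\cF_j\ \mathrm{blind}}}\bigl\{\widehat L(g)+\lambda j\bigr\}\;-\min_{\substack{0\le j\le J\\ f\in\cF_j}}\bigl\{\widehat L(f)+\lambda j\bigr\}.
\end{equation}
The estimated edge set $\widehat E$ contains $uv$ if $\Delta>5\lambda$ for some comparison on $(u,v)$ or on $(v,u)$.
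\end{definition}

\begin{theorem}\label{thm:upper}
Let $\P$ satisfy {\rm(M)} and $\alpha(\P)\ge\alpha$. Let $\delta\in(0,1)$ and
\[
n\;\ge\; D\,(kp/\alpha)^C\log(2/\delta).
\]
With probability at least $1-\delta$, the sets $\widehat E$ and $E$ agree on every pair $uv$ for which one of the following holds, the parameters being computed in $G_\P$:
\begin{itemize}
\item[(a)] $D\ge p\,k^{2\nu(u,v)+1}$;
\item[(b)] $\P$ is globally Markov, as is the case under {\rm(I)}, and $D\ge p\,k^{\tau(u,v)+1}$;
\item[(c)] $\P$ satisfies {\rm(P)} and $D\ge(pk)^{\omega(u,v)}$.
\end{itemize}
\end{theorem}

No lower bound on the nonzero probabilities is assumed. Part (b) is the main assertion. It shows, for instance, that the graph of Example~\ref{ex:hubs} is recovered from polynomially many observations under (I). Part (c) is a simple consequence of factorization, included for comparison. It gives a polynomial bound for all positive laws on triangle-free graphs.

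\section{Lower bounds on the sample size}\label{sec:low}

Our lower bounds hold even when all of the graph except one pair is known. Fix $G$, $u$, $v$ and $\alpha$. Let $n_{\rm I}$ be the least sample size at which some test, possibly randomized, decides between
\[
G_\P=G-uv\qquad\text{and}\qquad G_\P=G+uv
\]
with error probability at most $1/3$, for every law that has one of these graphs, satisfies (I), and has gap at least $\alpha$. Define $n_{\rm M}$ in the same way with (M).

\begin{theorem}\label{thm:lower}
For every graph $G$, every pair $u,v$ and every $\alpha\le c/p^2$, the following hold with $\nu=\nu(u,v)$ and $\tau=\tau(u,v)$.
\begin{itemize}
\item[(a)] If $k\ge6$ and $\nu\ge1$, then $n_{\rm M}\ge\frac12k^{\nu/8}$.
\item[(b)] If $k\ge C$ and $\tau\ge C$, then $n_{\rm I}\ge k^{\tau/(\log\tau)^C}$.
\end{itemize}
The laws used in {\rm(b)} are faithful to their graphs. In both parts, every nonzero conditional probability of one variable given any set of others is at least $c/k$.
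\end{theorem}

Thus the constant $p_*$ of \cite{lc} is bounded below independently of the graph, and even faithfulness does not restore what is lost with positivity. Both parts come from the next proposition. The \emph{support} of a word is the set of its nonzero coordinates.

\begin{proposition}\label{prop:code}
Let $B$ be an abelian group with $2\le|B|\le k-2$, and let $\cC\ne\{0\}$ be a subgroup of $B^{V(H)}$. Suppose that the support of each nonzero word of $\cC$ meets both $N_u$ and $N_v$. Let $\alpha\le c/p^2$.
\begin{itemize}
\item[(a)] If each such support induces a subgraph without isolated nodes, then $n_{\rm M}\ge\frac12|\cC|^{1/2}$.
\item[(b)] If each such support induces a connected subgraph, then $n_{\rm I}\ge\frac12|\cC|^{1/2}$.
\end{itemize}
The last two assertions of Theorem~\ref{thm:lower} hold for the laws used here.
\end{proposition}

A related connectivity condition, for codes indexed by edges, is studied in \cite{alon}.

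\begin{example}
The tree of Example~\ref{ex:tree} has $n_{\rm M}\ge2^{\Omega(p)}$ when $k\ge6$, whereas $n_{\rm I}$ is polynomial in $p$ and $1/\alpha$.

In Example~\ref{ex:bip}, write the same word $z\in\mathbb F_2^m$ on both sides of $H=K_{m,m}$. All supports are connected, so $n_{\rm I}\ge2^{m/2-1}$ already for $k=4$. Under (P), polynomially many observations suffice.

A superpolynomial separation also occurs on planar triangle-free graphs. Take an $m\times m$ grid, extend each row by one node at each end, and join $u$ to the left ends and $v$ to the right ends. Write $(z_i,z_j)$ at the grid node $(i,j)$, and $(z_i,0)$ at the ends of row $i$. A support is a union of crosses, hence connected. So $n_{\rm I}\ge2^{m/2-1}$ for $k\ge6$.
\end{example}

Call a family $\mathcal G$ of graphs \emph{polynomially recoverable} under a hypothesis if some estimator, given $\alpha$ and a number of observations polynomial in $p$ and $1/\alpha$, returns $G_\P$ with probability at least $2/3$ in the following situation: $\P$ satisfies the hypothesis, $\alpha(\P)\ge\alpha$, and $G_\P$ differs from a member of $\mathcal G$ by at most one edge.

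\begin{corollary}\label{cor}
Fix $k\ge C$, and let $\mathcal G$ be any family of graphs. Under {\rm(M)}, it is polynomially recoverable if and only if $\nu(G)=O(\log p)$ on $\mathcal G$. Under {\rm(I)}, it is polynomially recoverable if $\tau(G)=O(\log p)$, and only if $\tau(G)=O(\log p\,(\log\log p)^C)$.
\end{corollary}

\section*{Discussion}

Positivity, the intersection axiom and the Markov intersection property all make the graph identifiable, but they allow recovery from polynomial samples on very different families of graphs. Small cliques are enough under the first. The second needs separators of small width, and the third needs small matchings near one node of each pair.

Some questions remain. The polylogarithmic loss in Theorem~\ref{thm:lower}(b) comes from routing, and we do not know whether it can be removed. Our lower bounds do not cover binary alphabets. The estimator is an exhaustive search with a large polynomial factor in its sample size, so it establishes a statistical bound and is not proposed for practical use.

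\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix: proofs of the theoretical results}

We first prove the upper bounds. For a comparison with $\P(\Omega)>0$, write $Q=\P(\cdot\mid\Omega)$ and $Q(a,b,y)=Q(U=a,T=b,Y=y)$. Let $\|\cdot\|$ be the norm of $L^2(Q)$, so that $L(f)=\P(\Omega)\|T-f\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
There are at most $(2^p+1)^D$ families $\cK$. Fix one. The logarithms of the entries of the $\theta_K$ give at most $4D$ real parameters. For distinct $s,s'\in\{0,1\}^2$ and $y\in\cY$, compare the ratio
\[
\frac{R(s\mid y)}{R(s\mid y)+R(s'\mid y)}
\]
with each multiple of $\eps/8$ in $(0,1)$. These are $N\le48k^p/\eps$ affine inequalities in the parameters, so at most $(N+1)^{4D}$ patterns of outcomes occur. Choose one kernel for each pattern and put its three predictors in $\Pi$.

If $R$ and $R'$ have the same pattern, their ratios differ by at most $\eps/8$. This covers the first predictor. It also gives $|R(s)R'(s')-R'(s)R(s')|\le\eps/8$ at each $y$. For a two-point set $O$, the difference $R(O)-R'(O)$ is the sum of these four expressions over $s\in O$, $s'\notin O$. This covers the other two predictors.
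\end{proof}

We will use Lemma~\ref{lem:net} in the following form. Suppose that the law of $(U,T,Y_S)$ under $Q$ is a product as in \eqref{kernel}, with sets $K\subset S$ and \emph{nonnegative} factors. Replace the zero entries by a number tending to zero. It follows that $\Pi$ contains predictors that are $Q$-almost surely within $\eps$ of
\begin{equation}\label{three}
\E_Q[T\mid U,Y_S],\qquad \E_Q[T\mid Y_S],\qquad \E_Q[U\mid Y_S].
\end{equation}
They depend on $y$ only through $y_S$, and the last two are blind.

The next lemma shows that an edge remains visible after any reduction of $Y$ that preserves the odds ratio of $U$ and $T$.

\begin{lemma}\label{lem:odds}
Suppose $I(X_u;X_v\mid Y)\ge\alpha$. There is a comparison on $(u,v)$, with $\P(\Omega)>0$, for which the following holds. Let $Z=Z(Y)$ satisfy
\begin{equation}\label{odds}
Q(a,b,y)=Q\bigl(U=a,T=b,Z=Z(y)\bigr)\,\phi(a,y)\,\psi(b,y)
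\end{equation}
for some functions $\phi,\psi$, and let $r=\E_Q[T\mid U,Z]$. Then every blind predictor $g$ satisfies $\P(\Omega)\|r-g\|^2\ge\gamma$.
\end{lemma}

\begin{proof}
Let $t(x,x')$ be the conditional law of $(X_u,X_v)$ given $Y$, with marginals $t_1,t_2$. Put $e(x,x')=t(x,x')-t_1(x)t_2(x')$. Since $\log(1+z)\le\sqrt z$ for $z\ge0$ and $t(x,x')^2\le t_1(x)t_2(x')$, each term of the mutual information is at most $\sqrt{e(x,x')_+}$. Hence $\E\,e(x_0,x_0')_+\ge\alpha^2/k^4$ for some $x_0,x_0'$. Moreover,
\[
e(x_0,x_0')=\sum_{x_1,x_1'}\bigl[t(x_0,x_0')t(x_1,x_1')-t(x_0,x_1')t(x_1,x_0')\bigr].
\]
So the positive part of one of these minors has expectation at least $\alpha^2/k^6$. This minor defines the comparison.

Let $w_{ab}=Q(U=a,T=b\mid Y)$ and $\eta=\E_Q(\det w)_+$. The chosen minor equals $\P(\Omega\mid Y)^2\det w$, so $\P(\Omega)\eta\ge\alpha^2/k^6$.

At a point $y$ with $\det w>0$, write $r_a=r(a,y)$. By \eqref{odds},
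\[
\frac{w_{01}w_{10}}{w_{00}w_{11}}=\frac{r_0(1-r_1)}{(1-r_0)r_1},
\qquad\text{hence}\qquad
\det w=w_{00}w_{11}\frac{r_1-r_0}{(1-r_0)r_1}.
\]
Also $\det w\le\min(w_{00},w_{11})$. For any $\kappa>0$ we therefore have
\[
\det w\le w_{00}\one\{1-r_0<\kappa\}+w_{11}\one\{r_1<\kappa\}
+\kappa^{-2}\bigl(w_{00}|r_0-g|+w_{11}|r_1-g|\bigr).
\]
By the definition of $r$, the first two terms have expectations at most $\kappa Q(U=0)$ and $\kappa Q(U=1)$. Thus $\eta\le\kappa+\kappa^{-2}\|r-g\|$. Taking $\kappa=\eta/2$ gives $\|r-g\|\ge\eta^3/8$, and so
\[
\P(\Omega)\|r-g\|^2\ge(\P(\Omega)\eta)^6/64\ge\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:recal}
Assume condition {\rm(b)} of Theorem~\ref{thm:upper}, and fix a comparison on $(u,v)$ with $\P(\Omega)>0$. For every predictor $f$ there are a statistic $Z$ satisfying \eqref{odds} and a recalibration $f'$ of $f$ such that, with $r=\E_Q[T\mid U,Z]$,
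\[
\|T-f'\|^2\le\|T-f\|^2-\|r-f\|^2+\lambda .
\]
If $uv\notin E$, then $f'$ can be chosen blind.
\end{lemma}

\begin{proof}
Multiplying a law by functions of single coordinates preserves factorization across every separation. Hence $Q$ is globally Markov for $G_\P$. Let $S$ be a separator of width $\tau(u,v)$. Let $\Lambda_u$ be the union of the components of $H-S$ that meet $N_u$, and $\Lambda_v$ the union of the others. Then
\begin{equation}\label{chain}
Q(a,b,y)=Q(a,b,y_S)\;Q(y_{\Lambda_u}\mid U=a,y_S)\;Q(y_{\Lambda_v}\mid T=b,y_S).
\end{equation}
The second factor is the product of $Q(y_\Lambda\mid U=a,y_{\partial\Lambda})$ over the components $\Lambda\subset\Lambda_u$, and the third has the analogous form.

Root the tree decomposition of the torso of $S$. The intersection of a bag with its parent, together with $u$ and $v$, separates in $G_\P$ the remaining nodes of $S$ on the two sides. By the chain rule, $Q(a,b,y_S)$ is a product of at most $p$ functions, each depending on $a,b$ and at most one bag. By \eqref{three}, some $\pi\in\Pi$, depending only on $(a,y_S)$, is within $\eps$ of $\E_Q[T\mid U,Y_S]$. If $uv\notin E$, then $T\Perp U\mid Y_S$, and we take $\pi$ blind. This makes $f'$ in \eqref{recal} blind.

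\emph{Choice of the $\Phi_i$.} For each component $\Lambda\subset\Lambda_u$ and each value of $(a,y_{\partial\Lambda})$, draw independently a configuration from $Q(Y_\Lambda\in\cdot\mid U=a,y_{\partial\Lambda})$. Use an arbitrary configuration if the condition has probability zero. Let $\Phi(a,y)$ overwrite each $y_\Lambda$ with the configuration drawn for $(a,y_{\partial\Lambda})$. This is a random local map. By \eqref{chain}, the function $\bar f(a,y)=\E_\Phi f(a,\Phi(a,y))$ satisfies
\begin{equation}\label{fbar}
\bar f=\E_Q[f\mid U,T,Y_S,Y_{\Lambda_v}].
\end{equation}
For $M$ independent copies of $\Phi$, the expectation of $\|\tilde f-\bar f\|^2$ is at most $1/M$. Fix copies with $\|\tilde f-\bar f\|\le\eps$.

The function $\zeta$ depends only on $(y_S,y_{\Lambda_v})$. Put $Z=(Y_S,\zeta(Y))$. By \eqref{chain},
\begin{equation}\label{zlaw}
Q(U=a,T=b,Y_S=y_S,\zeta=z)=Q(a,b,y_S)\,Q(\zeta=z\mid T=b,y_S).
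\end{equation}
Comparing \eqref{chain} with \eqref{zlaw} gives \eqref{odds}.

The function $f^\circ=\eps\lfloor\tilde f/\eps\rfloor$ is a function of $(U,Z)$, and $\|f^\circ-\bar f\|\le2\eps$. Since $T-r$ is orthogonal to all functions of $(U,Z)$, equation \eqref{fbar} gives
\[
\E_Q[(T-r)(r-f)]=\E_Q[(T-r)(r-\bar f)]=\E_Q[(T-r)(f^\circ-\bar f)]\ge-2\eps .
\]
Consequently
\begin{equation}\label{pyth}
\|T-r\|^2\le\|T-f\|^2-\|r-f\|^2+4\eps .
\end{equation}

\emph{Choice of the $\Psi_i$.} Define a random local map $\Psi(b,y)$ in the same way, overwriting $y_{\Lambda_v}$ according to its law given $T=b$ and $y_S$. Then $\zeta(\Psi(b,y))$ depends on $y$ only through $y_S$, and has law $Q(\zeta\in\cdot\mid T=b,y_S)$. The function $\zeta$ takes at most $4/\eps^2$ values. So the empirical law of $M$ copies is at expected $\ell^1$ distance at most $(4/(\eps^2M))^{1/2}\le\eps$ from this law. Fix copies for which this distance, averaged over $(T,Y_S)$, is at most $\eps$.

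Define a law $Q'$ of $(U,T,Z)$ by drawing $(U,Y_S)$ from $Q$, then $T$ with mean $\pi$, and then $\zeta$ from the empirical law. By \eqref{zlaw}, $Q'$ is within $3\eps$ in $\ell^1$ of the law of $(U,T,Z)$ under $Q$. The predictor $f'$ is a version of $\E_{Q'}[T\mid U,Z]$. For each value $s$ of $(U,Z)$,
\[
Q(s)\,|r(s)-f'(s)|=\bigl|(1-f'(s))\,Q(T=1,s)-f'(s)\,Q(T=0,s)\bigr|,
\]
and the right side vanishes if $Q$ is replaced by $Q'$. Summing over $s$ gives $\E_Q|r-f'|\le3\eps$. Hence $\|T-f'\|^2\le\|T-r\|^2+6\eps$. Together with \eqref{pyth} and $\lambda=10\eps$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that each pair satisfying (a), (b) or (c) has two properties.
\begin{itemize}
\item[(N)] If $uv\notin E$, then in every comparison on the pair, each $f\in\cF_j$ admits a blind $f'\in\cF_{j+1}$ with $L(f')\le L(f)+\lambda$.
\item[(E)] If $uv\in E$, then in some comparison on the pair, each blind $g\in\cF_j$ admits $f'\in\cF_{j+1}$ with $L(f')\le L(g)-9\lambda$.
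\end{itemize}
Property (N) is trivial when $\P(\Omega)=0$. In case (b), both properties follow from Lemmas~\ref{lem:odds} and~\ref{lem:recal}, because $\gamma=10\lambda$.

In cases (a) and (c), let $w\in\{u,v\}$ attain the minimum defining $\nu(u,v)$ or $\omega(u,v)$. We claim that $\Pi$ contains the following approximations, each within $\eps$ almost surely. If $w=v$, it contains one of $\E_Q[T\mid U,Y]$, which is blind when $uv\notin E$. If $w=u$ and $uv\notin E$, it contains a blind one of $\E_Q[U\mid Y]$.

In case (a), let $K$ be the set of endpoints of a largest matching whose edges meet $N_w$, so $|K|=2\nu(u,v)$. By maximality, each $x\in N_w\setminus K$ has $\nei(x)\subset K\cup\{u,v\}$. With $S=K\cup N_w$, the chain rule gives
\[
Q(a,b,y_S)=Q(a,b,y_K)\prod_{x\in N_w\setminus K}Q(y_x\mid a,b,y_K).
\]
Since $S\supset N_w$, the claim follows from \eqref{three}.

In case (c), keep the factors of the Hammersley--Clifford factorization that contain $w$. They define a kernel \eqref{kernel} in which $\cK$ is the family of cliques of $N_w$, including the empty one, and $\sum_Kk^{|K|}\le(pk)^{\omega(u,v)}$. This kernel gives the correct conditional law at $w$. If $uv\notin E$, its factors do not involve the other node of the pair. The claim follows from Lemma~\ref{lem:net}.

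Now suppose $uv\notin E$. If $w=v$, the blind approximation of $\E_Q[T\mid U,Y]$ has risk within $2\eps$ of the least possible. If $w=u$, averaging produces a blind predictor within $\eps$ of $\E_Q[f\mid Y]$. Since $T\Perp U\mid Y$, the latter has risk at most $L(f)$, by Jensen's inequality. This proves (N). For (E), order the pair so that $w=v$, and apply Lemma~\ref{lem:odds} with $Z=Y$. Then $L(g)-L(r)=\P(\Omega)\|r-g\|^2\ge\gamma$, and $\Pi$ contains a predictor of risk at most $L(r)+2\eps$.

It remains to control the sampling error. There are at most $N=(2^pk^{2D})^p$ local maps, and
\[
|\cF_{j+1}|\le|\cF_j|\,\bigl(1+|\Pi|+|\Pi|N^{2M}\bigr).
\]
Thus $\log|\cF_J|\le D(kp/\alpha)^C$. There are at most $p^2k^4$ comparisons. By Hoeffding's inequality and a union bound, at the stated sample size we have $|\widehat L-L|\le\lambda$ on $\cF_J$ in all comparisons, with probability at least $1-\delta$.

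Work on this event. Both minima in \eqref{stat} are at most one, so they are attained at levels $j\le1/\lambda$, for which $j+1\le J$. If $uv\notin E$, applying (N) to the unrestricted minimizer gives $\Delta\le4\lambda$ in every comparison. If $uv\in E$, applying (E) to the blind minimizer gives $\Delta\ge6\lambda$ in some comparison.
\end{proof}

We turn to the lower bounds.

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Write $G_0=G-uv$ and $G_1=G+uv$, and fix a sample size $n$. We may assume that $G_1$ is connected. Indeed, restriction of $\cC$ to the component of $uv$ is injective and preserves the hypotheses, and the other components can carry independent Ising laws of the kind chosen below. Every node then has a neighbor in $G_0$, and in case (b) the graph $G_0$ is connected.

Our laws are equal mixtures of two phases that use disjoint sets of letters. Any one coordinate therefore reveals the phase.

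\emph{The Ising phase} uses two letters, written $\pm1$. Let $\mu_0$ be the Ising law on $G_0$ with no external field and couplings in $[1/p,2/p]$. Let $\mu_1$ have in addition a small positive coupling on $uv$. For almost all couplings, $\mu_i$ is faithful to $G_i$. To see this, suppose that a path avoiding $S$ joins $x$ to $x'$. The relation $X_x\Perp X_{x'}\mid X_S$ is given by analytic equations in the couplings. It fails when only the couplings of that path are nonzero, so it holds only on a null set.

Fix faithful laws with the coupling on $uv$ at most $1/p$, and so small that $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$ are within $1/100$ in total variation. Given all other variables, the two ends of an edge of $G_0$ have a $2\times2$ law with determinant at least $c/p$. By Pinsker's inequality, their conditional mutual information is at least $c/p^2$.

\emph{The code phase} uses $|B|$ further letters. Draw $Y$ uniformly from $\cC$. The variables $X_u,X_v$ take two of these letters, again written $\pm1$. Under the null hypothesis they are uniform and independent of each other and of $Y$. Under the alternative indexed by $\sigma\in\{\pm1\}^{\cC}$, they take the values $(a,b)$ with probability
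\[
\tfrac14\bigl(1+\tfrac12\sigma_Yab\bigr)
\]
given $Y$. Let $\P_0$ be the mixture with $\mu_0$, and $\P_\sigma$ the mixture with $\mu_1$. In all these laws, each edge of $G_0$ has conditional mutual information at least $c/p^2$. Under $\P_\sigma$, the pair $uv$ has conditional mutual information at least $c$.

\emph{Case (a).} Two words that agree on the neighbors in $H$ of a node agree at that node. Also, the restriction of a word to $N_u$, or to $N_v$, determines the word. Thus in both phases the graph neighborhoods are Markov neighborhoods, where the graph is $G_0$ for $\P_0$ and $G_1$ for $\P_\sigma$. They reveal the phase, so they are Markov neighborhoods of the mixture. Since each edge has positive conditional mutual information, every Markov neighborhood contains the graph neighborhood. Hence (M) holds with the required graph.

\emph{Case (b).} We check that the code phase is globally Markov. Partition $V$ into $W_1,S,W_2$, with no edge between $W_1$ and $W_2$, and condition on $X_S$. Suppose first that only one word is possible. Then only $X_u$ and $X_v$ can vary. Under the null hypothesis they are independent, and under the alternative they are not on opposite sides.

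Suppose next that several words are possible. The difference of any two has connected support disjoint from $S$, so it is supported in $W_1$ or in $W_2$. The side is always the same: if $y'-y$ and $y''-y$ were on opposite sides, then $y'-y''$ would have disconnected support. Say the side is $W_1$. Both $u$ and $v$ have a neighbor in such a support, so neither lies in $W_2$. Thus $X_{W_2}$ is constant. In every case $X_{W_1}\Perp X_{W_2}\mid X_S$.

The graph is connected, so any set separating two nonempty sets is nonempty and reveals the phase. Hence the mixture is globally Markov. Conversely, a nontrivial independence relation of the mixture has a nonempty conditioning set, because all coordinates share the phase. It therefore holds in the Ising phase, and is a separation. So the mixture is faithful.

\emph{Conditional probabilities.} In the Ising phase they are at least $c$. In the code phase, a coordinate of $Y$ given other coordinates of $Y$ is uniform on a coset in $B$. Conditioning also on $X_u,X_v$ changes these probabilities by a factor of at most $3$. The conditional probabilities of the two values of $X_u$ or $X_v$ are at least $1/4$. Mixing loses at most a factor of $2$. This gives the bound $c/k$.

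\emph{Testing.} Choose $\sigma$ uniformly. If no word occurs twice among the observations from the code phase, the observed pairs $(X_u,X_v)$ in that phase are independent and uniform. So $\P_0^{\otimes n}$ and the average of the $\P_\sigma^{\otimes n}$ are within $1/100+n^2/(2|\cC|)$ in total variation. A test with errors at most $1/3$ requires this to be at least $1/3$, and hence $n\ge\frac12|\cC|^{1/2}$.
\end{proof}

To build a large code from a large separator width, we need two lemmas on graphs. A \emph{separation} of a graph is a pair $(V_1,V_2)$ of sets covering its nodes, with no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. A set $W$ is \emph{well linked} if every separation satisfies
\[
|V_1\cap V_2|\ge\min(|V_1\cap W|,|V_2\cap W|).
\]
Paths may consist of a single node. The first lemma adapts the usual construction of tree decompositions \cite{rs}.

\begin{lemma}\label{lem:dual}
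If $\tau(u,v)\ge2m\ge2$, then $H$ has a well linked set $W$ of size $m$, together with $m$ disjoint paths from $W$ to $N_u$ and $m$ disjoint paths from $W$ to $N_v$.
\end{lemma}

\begin{proof}
Suppose not. Consider the sets $S$ of width less than $2m$ such that every component $\Lambda$ of $H-S$ meeting both $N_u$ and $N_v$ has $|\partial\Lambda|<m$. The empty set is one of them. Take a maximal one. It is not a separator, so such a component $\Lambda$ exists.

If $|\Lambda\cup\partial\Lambda|\le m$, we could attach this set as a new bag and enlarge $S$. So there is a set $W$ with $\partial\Lambda\subsetneq W\subset\Lambda\cup\partial\Lambda$ and $|W|=m$. It fails one of the required properties. If it is not well linked, let $O=V_1\cap V_2$ for a separation showing this. Otherwise Menger's theorem gives a set $O$ of fewer than $m$ nodes meeting all paths from $W$ to $N_u$, say. In both cases $|O|<m$.

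Attach the bag $K=W\cup(O\cap\Lambda)$ to a bag containing $\partial\Lambda$. It has size less than $2m$, and it contains $\partial\Lambda'$ for every component $\Lambda'$ of $\Lambda\setminus K$. Note that $\Lambda'$ avoids $O$. In the first case, $\Lambda'$ lies in $V_1\setminus V_2$, say. Then $\partial\Lambda'\subset(W\setminus V_2)\cup O$, which has fewer than $m$ nodes. In the second case, $\partial\Lambda'\subset O$ whenever $\Lambda'$ meets $N_u$. Thus $S\cup K$ contradicts the maximality of $S$.
\end{proof}

The second lemma uses three published results. A system of flows along paths is \emph{feasible} if at most one unit in total passes through each node.

\begin{itemize}
\item[(F1)] \emph{Flows and separations} (\cite{lr,fhl}; see \cite[Section~3]{marx} for this form). Let $W$ be a set of at least two nodes. Suppose that every separation satisfies $|V_1\cap V_2|\ge\sigma|V_1\cap W||V_2\cap W|$. Then a feasible system sends $c\sigma/\log|W|$ units between every ordered pair of nodes of $W$.
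\item[(F2)] \emph{Integral routing} \cite{ce}. Suppose that a feasible system sends a total of $\varphi$ units between at most $m$ disjoint pairs of nodes, where $m\ge3$. Then at least $c\varphi/(\log m)^C$ of the pairs can be joined by paths so that each node lies on at most $C$ of the paths.
\item[(F3)] \emph{Expanders} \cite{friedman}. For every large $s$ there is a $500$-regular graph on $s$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $50$.
\end{itemize}

\begin{lemma}\label{lem:embed}
Let $W$ be well linked in $H$, with $|W|=m\ge C$. There are a graph $\Gamma$ as in {\rm(F3)}, with $s\ge m/(\log m)^C$ vertices, a set of at least $0.99s$ \emph{good} vertices of $\Gamma$, and sets $R_a\subset V(H)$ indexed by the good vertices, such that:
\begin{itemize}
\item[(i)] each $R_a$ is connected and meets $W$;
\item[(ii)] $R_a\cap R_b\ne\emptyset$ when $a$ and $b$ are adjacent in $\Gamma$;
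\item[(iii)] each node of $H$ lies in at most $C$ of the sets.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: connected clusters.} Call a connected set \emph{heavy} if it contains more than $m/2$ nodes of $W$. A set $O$ meeting all heavy sets has at least $m/3$ nodes. Indeed, the components of $H-O$ can be divided into two groups, each containing at most $2m/3$ nodes of $W$, and well linkedness applies to the resulting separation.

Some path meets all heavy sets (compare \cite{bbr}). Start at a node of the component containing $W$. As long as deleting the current path leaves a heavy component, that component contains a neighbor of the last node, and we extend the path to this neighbor.

Any set meeting all paths from $W$ to the final path meets every heavy set. By Menger's theorem, there are at least $m/3$ disjoint paths from $W$ to the final path, each stopped at its first contact. Let $d$ be an even integer, to be chosen. Cutting the final path into segments gives $h=\lfloor m/(3d)\rfloor$ disjoint connected \emph{clusters}, each containing $d$ designated nodes of $W$.

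\emph{Step 2: paths between clusters.} By (F1) with $\sigma=1/m$, we can send $c/(m\log m)$ units between all ordered pairs of $W$. For any pairing of the designated nodes, route each pair through all $m$ possible intermediate nodes of $W$. Each ordered pair is used at most twice. So a feasible system sends $c/\log m$ units between each pair of the pairing. By (F2), a fraction at least $1/\rho$ of the pairs can be joined by paths that use each node at most $C$ times, where $\rho=\lceil(\log m)^C\rceil$. Set $d=6\rho$.

Choose the pairing so that any $j$ clusters contain fewer than $2j$ pairs whenever $1\le j\le h/(100d^2)$. Such a pairing exists. For a uniform pairing, the probability of failure at a given $j$ is at most
\[
\binom hj\binom{jd}{2j}\Bigl(\frac{2j}{h}\Bigr)^{2j}\le\Bigl(\frac{e^3d^2j}{h}\Bigr)^j\le4^{-j}.
\]
The joined pairs form a multigraph $F$ on the clusters, with at least $3h$ edges and degrees at most $d$.

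\emph{Step 3: an expanding part of $F$.} We use local sparsity to find an expanding subgraph, in the spirit of \cite{kriv}. Let $e(I)$ be the number of edges of $F$ within a set $I$. Choose a nonempty $I$ maximizing $\theta=(e(I)-2|I|)/|I|^2$. Then $\theta\ge1/h$, and so $|I|>h/(100d^2)$. By maximality, each partition $I=I_1\cup I_2$ is crossed by at least $2\theta|I_1||I_2|$ edges.

For a separation $(V_1,V_2)$ of $F[I]$, all edges from $V_1\setminus V_2$ to $V_2$ end in $V_1\cap V_2$. Hence $d|V_1\cap V_2|\ge|V_1\setminus V_2||V_2|/h$. Since $|V_2|\le h$, it follows that
\[
|V_1\cap V_2|\ge\frac{|V_1||V_2|}{2dh}.
\]
Apply (F1) to the set $I$ in $F[I]$, and normalize the flow between each pair to a distribution on paths. A path with independent uniform endpoints then contains any given vertex with probability at most $Cd^5\log m/h$. Summing the squares over the vertices, two independent such paths meet with probability at most $\xi=(\log m)^C/m$.

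\emph{Step 4: the embedding.} Take $\Gamma$ from (F3) with $s=\lfloor1/(100\cdot500^2\xi)\rfloor$. Map its vertices to independent uniform elements of $I$. For each edge, draw independently a path between the images of its ends, from the distributions of Step 3. Let $P_a$ be the union of the paths of the edges at $a$.

Call $a$ good if $P_a$ meets no $P_b$ with $b$ at distance at least three from $a$ in $\Gamma$. For such $b$, the paths at $a$ are independent of those at $b$. So $a$ fails to be good with probability at most $500^2s\xi\le1/100$. Fix an outcome with at least $0.99s$ good vertices. Each vertex of $F$ lies in at most $1+500^2$ of the sets $P_a$ with $a$ good.

Let $R_a$ be the union of the clusters and the paths in $H$ that represent the vertices and edges of $P_a$. Properties (i) and (ii) are immediate. Each node of $H$ lies in at most one cluster and on at most $C$ paths from Step 2, which gives (iii).
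\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take two matchings of $H$ with $\nu$ edges each, the edges of the first meeting $N_u$ and those of the second meeting $N_v$. Let $q=\lfloor\sqrt{k-2}\rfloor\ge k^{1/4}$ and $B=\mathbb Z_q^2$. For $z\in\mathbb Z_q^\nu$, write $z_i$ in the first coordinate at both ends of the $i$th edge of the first matching. Write it also in the second coordinate at both ends of the $i$th edge of the second matching. Put zeros elsewhere. Proposition~\ref{prop:code}(a) applies with $|\cC|=q^\nu$.

(b) Apply Lemmas~\ref{lem:dual} and~\ref{lem:embed} with $m=\lfloor\tau/2\rfloor$. In each $R_a$ choose a node of $W$, and add to $R_a$ the paths from that node to $N_u$ and to $N_v$. This at most triples the constant in (iii). Every $R_a$ now meets both $N_u$ and $N_v$.

Let $q\ge512$ be a power of two. Consider the labelings of the edges of $\Gamma$ by $\mathbb F_q$ with the following constraints. At each good vertex, the incident labels form a word of a fixed Reed--Solomon code of length $500$, codimension $125$ and minimum distance $126$. At every other vertex they vanish. These labelings form a vector space of dimension at least $250s-125s-5s=120s$.

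For a nonzero labeling, let $O$ be the set of vertices incident to a nonzero label. All are good, and each has at least $126$ neighbors in $O$. By the expander mixing lemma, a component $O'$ of $\Gamma[O]$ satisfies
\[
126|O'|\le500|O'|^2/s+50|O'|,
\]
so $|O'|>s/10$. By the same lemma, any two disjoint sets of more than $s/10$ vertices are joined by an edge. Hence $\Gamma[O]$ is connected.

At each node $x$ of $H$, write the labels incident to all good vertices $a$ with $x\in R_a$, padded with zeros. By (iii), this takes at most $C$ field elements. The resulting word has support $\bigcup_{a\in O}R_a$, which is connected and meets $N_u$ and $N_v$. In particular, the map from labelings to words is linear and injective. We obtain a code with $|\cC|\ge q^{120s}$ over a group of order $q^C$.

Take $q$ as large as possible subject to $q^C\le k-2$. For $k$ larger than an absolute constant, $q\ge\max(512,k^c)$. Proposition~\ref{prop:code}(b) gives $n_{\rm I}\ge\frac12q^{60s}\ge k^{\tau/(\log\tau)^C}$.
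\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Deleting an edge does not increase $\nu(G)$ or $\tau(G)$. Adding an edge increases $\nu(G)$ by at most one. It increases $\tau(G)$ by at most two, because its ends in $H$ can be added to the separator and to every bag. Sufficiency therefore follows from Theorem~\ref{thm:upper}. For necessity, apply Theorem~\ref{thm:lower} with $\alpha=c/p^2$ to a pair attaining $\nu(G)$ or $\tau(G)$.
\end{proof}

\end{document}
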